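\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sat}{sat}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ex}{\mathrm{e}}

\begin{document}
\title{Exact Thresholds for Barrier Learning Control\\
in the Presence of Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothing the robust term of a learning controller leaves a residual $\epsilon$ in the Lyapunov inequality, and the ultimate tracking error is expected to be small with $\epsilon$. This paper determines for which uncertainty bounds $\rho(|e|)$ this is true. The controller is a fully-saturated barrier learning scheme. The nominal error model is smooth and nondegenerate, the signal to be learnt lies strictly inside the saturation limits, and $\rho$ is a modulus with $\rho(r)/r$ nonincreasing. For every such model and every $\epsilon\in(0,1]$, the error is guaranteed to converge to zero if and only if $\int_0 dr/\rho(r)=\infty$. For fully actuated models, the worst ultimate error tends to zero with $\epsilon$ if $\int_0 dr/\sqrt{r\rho(r)}=\infty$. The second condition cannot be weakened. If it fails, as it does for $\rho(r)=r^p$ with $0<p<1$, then every model with at least four inputs and a constant scalar high-frequency gain admits periodic bursts whose size does not depend on $\epsilon$. The bursts are produced by a continuous, iteration-independent uncertainty, chosen for the given $\epsilon$. This disproves a previously stated error bound.
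\end{abstract}

\section{Introduction}

Adaptive iterative learning control (ILC) estimates an unknown signal over repeated trials of finite length. In a desired compensation design \cite{sadegh90,yao09}, the uncertainty is split into its value on the reference, which is learnt, and a remainder, which is bounded by a function $\rho$ that vanishes with the tracking error. Composite energy functions are the standard tool of analysis, and an exponential time weight allows them to absorb a Lipschitz remainder \cite{xu02,xu04}. Full saturation keeps the estimates bounded \cite{sun06,sun09}. A barrier Lyapunov function (BLF) keeps the error in a prescribed region \cite{tee09,xu13}.

A general remainder can be dominated by a signum-type term \cite{xu14,li16}. To avoid chattering, this term is smoothed in a boundary layer, as in \cite{corless81}, and a residual $\epsilon$ then enters the energy inequality at every iteration. Known robustness results for ILC include those based on a dead zone \cite{sun18}, on a contraction condition for locally Lipschitz plants \cite{meng20}, or on a discrete time axis \cite{gao26}. They do not cover the unmodified continuous-time learning law with a non-Lipschitz remainder.

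Sun \cite{sun23} identified constrained learning with residuals as an open problem. He combined fractional BLFs, full saturation and a smoothed robust term, and deliberately imposed no Lipschitz condition on $\rho$. Theorem~2 of \cite{sun23} and its proof assert that $\limsup_k V_k\le\epsilon T$, where $V_k$ is the Lyapunov function of the error and $T$ is the trial length. The energy inequality, however, bounds only an average over the iterations. It leaves room for bursting, which is familiar from adaptive control without persistent excitation \cite{anderson85}.

In this paper, we show that the behavior of this scheme is governed by two integrals of $\rho$. Under the regularity conditions of Assumptions~\ref{as.1} and \ref{as.2} below, the contributions are as follows:
i) the residual causes no ultimate error at all if and only if $\int_0dr/\rho(r)=\infty$ (Theorems~\ref{thm.osgood} and \ref{thm.two});
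ii) for fully actuated models, $\int_0dr/\sqrt{r\rho(r)}=\infty$ gives a bound on each individual iteration, which tends to zero with $1/k$, $\epsilon$, the reset errors and the nonrepetitive disturbances (Theorem~\ref{thm.tune}); and
iii) if the latter integral is finite, no choice of $\epsilon$ brings the worst-case error below a fixed positive level, for models with at least four inputs and a constant scalar high-frequency gain (Theorem~\ref{thm.burst}).

The first integral condition is Osgood's uniqueness condition \cite{osgood98}. The second has the form of V\'azquez's condition for the strong maximum principle \cite{vazquez84}. Our upper bounds compare the learning process with a copy that is restarted at an earlier iteration with its perturbation frozen. This uses the nonexpansiveness argument of the proximal point method \cite{rockafellar76}, and it is related in spirit to the last-iterate analysis of \cite{shamir13}. The bursts are built by passing energy from one oscillation to the next, a device known from counterexamples to unique continuation \cite{plis63}.

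\section{The Residual Lemma Revisited}

The analysis in \cite{sun23} arrives at positive sequences satisfying
\begin{equation}\label{eq.seq}
r_k\le r_{k-1}-s_k+d,
\end{equation}
with $d>0$. Lemma~2 of that paper concludes that $\limsup_k s_k\le d$, under the side condition that $s_k$ tends to zero whenever $r_k$ does.

Summing \eqref{eq.seq} gives this bound for the averages of $s_k$, but it fails for $s_k$ itself. For an integer $N\ge2$, take
\[
r_k=1+(k\bmod N)\,d/2,\qquad s_k=r_{k-1}-r_k+d .
\]
Both sequences are positive, the side condition is void, and $\limsup_k s_k=(N+1)d/2$.

In a learning system, $r_k$ contains the energy of the estimation error. The question is therefore whether the closed loop can store the residual over many iterations and then release it in a few. This cannot be decided from \eqref{eq.seq}.

\section{Constraint Learning Control With Residuals}

\subsection{Control objective}

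We use the two error models of \cite{sun23}, and add a nonrepetitive disturbance $d_k$. The Euclidean norm is written $|\cdot|$.

{\it Error model I.} For $t\in[0,T]$ and $k\ge1$,
\begin{equation}\label{eq.model}
\dot e_k=f(e_k,t)+g(e_k,t)\big(u_k+\delta w_k(t)+\theta(t)+d_k(t)\big),
\end{equation}
where $e_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\theta$ is the signal to be learnt, and $\delta w_k$ is the remainder.

\begin{assumption}\label{as.1}
The functions $f$, $g$ and $V(e,t)$ are of class $C^3$, $f(0,t)=0$, and
\[
\alpha_1(|e|)\le V(e,t)\le\alpha_2(|e|),\qquad \partial_tV+L_fV\le0,
\]
with $\alpha_1,\alpha_2$ of class $K_\infty$. For every $t$, the Hessian $\nabla^2V(0,t)$ is positive definite and $B(t)=g(0,t)$ has rank $m$. The barrier $F\in C^3[0,b_V)$ satisfies $F(0)=0$, $F'>0$, and $F(V)\to\infty$ as $V\to b_V$.
\end{assumption}

All the logarithmic and fractional BLFs in \cite{sun23} qualify, for instance $F(V)=(b_V+1)V/(b_V-V)$. Put
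\[
W=F(V),\quad z(e,t)=g^T\nabla W,\quad H(t)=\nabla^2W(0,t),\quad G=B^THB,\quad M=G^{-1}.
\]
The positive definite matrix $G(t)$ is the high-frequency gain from $u$ to $z$. The model is called fully actuated if $n=m$.

{\it Error model II.} This is the special case $f=Ae$, $g=b$, $V=e^TPe$, where $b$ has rank $m$, $P>0$ and $A^TP+PA<0$. Here $G=2F'(0)\,b^TPb$.

Write $z_k=z(e_k,t)$ and $\rho_k=\rho(|e_k|)$. The scheme under study is
\begin{align}
u_k&=-\theta_k-\varsigma_k,\qquad
\varsigma_k=\frac{\rho_k^2z_k}{\rho_k|z_k|+\epsilon},\label{eq.u}\\
\theta_k&=\sat(\theta_{k-1}+\gamma z_k),\label{eq.learn}
\end{align}
where $\gamma>0$, $0<\epsilon\le1$, and $\sat$ is the projection onto $\Theta=[-\bar\theta,\bar\theta]^m$.

\begin{assumption}\label{as.2}
The functions $\theta_0$ and $\theta$ are continuous, with values in $\Theta$ and in $[-\bar\theta+a,\bar\theta-a]^m$, respectively, where $0<a<\bar\theta$. The modulus $\rho$ is continuous and nondecreasing, $\rho(0)=0$, and
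\[
\ell(r)=\rho(r)/r
\]
is positive and nonincreasing for $r>0$. The signals $\delta w_k$ and $d_k$ are measurable, and
\[
|\delta w_k(t)|\le\rho(|e_k(t)|),\qquad |d_k(t)|\le\nu,\qquad |e_k(0)|\le\nu .
\]
Here $\nu\le\nu_0$, where $\nu_0\in(0,a/4]$ is fixed so that $|e|\le\nu_0$ implies $V(e,0)\le b_V/2$.
\end{assumption}

Every nonzero concave modulus is admitted. Both assumptions are in force throughout. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the \emph{data} $f,g,V,F,T,\gamma,\bar\theta,a,\rho$.

\begin{definition}
A \emph{run} is a sequence of absolutely continuous solutions of \eqref{eq.model}--\eqref{eq.learn} on $[0,T]$ with $V(e_k,t)<b_V$. The \emph{worst ultimate error} is
\[
E(\epsilon)=\sup\ \limsup_{k\to\infty}\ \max_{t\in[0,T]}|e_k(t)|,
\]
where the supremum is over all admissible $\theta$, $\theta_0$, $\delta w_k$ and all runs with $\nu=0$. A run is \emph{repetitive} if $\nu=0$, $\theta_0=0$, and $\delta w_k(t)=\delta w(e_k(t),t)$ for one continuous function with $|\delta w(e,t)|\le\rho(|e|)$ for all $(e,t)$.
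\end{definition}

Without a Lipschitz condition, solutions need not be unique. Our upper bounds hold for all runs, and our lower bounds are obtained from repetitive runs. The control objective is to make the ultimate error small while respecting the barrier. We set
\begin{equation}\label{eq.I}
I(x)=\int_x^1\frac{dr}{\sqrt{r\rho(r)}},\qquad 0\le x<1 .
\end{equation}

\subsection{Boundedness and a reduced model}

Let $D_k=\delta w_k-\varsigma_k$ and $q_k=\rho_k|z_k|-z_k^T\delta w_k\ge0$. Then
\begin{equation}\label{eq.D}
|D_k|\le2\rho_k,\qquad z_k^TD_k\le\epsilon-q_k,\qquad
|z_k||D_k|^2\le(4q_k+2\epsilon)\rho_k .
\end{equation}
The first inequality is clear, and so are the others when $z_k=0$. Otherwise put $\hat z=z_k/|z_k|$. We have $\varsigma_k=s\rho_k\hat z$, with $0\le s\le1$ and $(1-s)\rho_k|z_k|\le\epsilon$, which gives the second. The third follows from $|\delta w_k-\rho_k\hat z|^2\le2\rho_kq_k/|z_k|$ and $(1-s)^2\rho_k^2\le\epsilon\rho_k/|z_k|$.

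Next, let $\varphi=\sat(\varphi^-+\gamma y)$. Then $(\varphi^-+\gamma y-\varphi)^T(\varphi'-\varphi)\le0$ for all $\varphi'\in\Theta$. Choosing $\varphi'=\theta+ay/|y|$ when $y\ne0$, we obtain
\begin{equation}\label{eq.margin}
y^T(\theta-\varphi)\le C|\varphi-\varphi^-|-a|y| .
\end{equation}

\begin{lemma}\label{lem.bound}
There is $b'<b_V$, depending only on the data, such that every solution satisfies $V(e_k,t)\le b'$ as long as it exists. In particular, runs exist whenever $\delta w_k=\delta w(e_k,t)$ with $\delta w$ continuous. Along every run, $u_k$ is bounded, $W(e_k,t)\asymp|e_k|^2$, $|z_k|\le C|e_k|$, and
\begin{align}
&M\dot z_k=\theta-\theta_k+\omega_k,\qquad \omega_k=D_k+d_k+O(|e_k|),\label{eq.red}\\
&|e_k(t)|\le C\Big(|z_k(t)|+|e_k(t)|^2+|e_k(t_0)|+\int_{t_0}^t|e_k|\Big),\qquad 0\le t_0\le t.\label{eq.inv}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $U_k=\theta-\theta_k+D_k+d_k$, so that $\dot e_k=f+gU_k$. By \eqref{eq.D}, \eqref{eq.margin} and $\nu\le a$, we have $\dot W\le z_k^TU_k\le C$. Hence $W\le C$, and $(e_k,t)$ stays in a compact set $\{V\le b'\}$. Existence follows from Carath\'eodory's theorem and continuation.

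On this compact set, $U_k$ is bounded, $W\asymp|e|^2$, and
\[
z=B^THe+O(|e|^2),\qquad (\partial_ez)g=G+O(|e|),\qquad
\partial_tz+(\partial_ez)f=O(|e|).
\]
This proves \eqref{eq.red}. The matrix $\Pi=\mathrm{Id}-BMB^TH$ is of class $C^1$ and satisfies $\Pi B=0$. Therefore $\frac d{dt}(\Pi e_k)=O(|e_k|)$. Together with $e=\Pi e+BMz+O(|e|^2)$, this gives \eqref{eq.inv}.
\end{IEEEproof}

Note that \eqref{eq.inv} holds for any solution of $\dot e=f+gU$ in this compact set, provided that $|U|\le C$.

\subsection{Comparison with a frozen iteration}

For $J=[t_0,t_1]\subset[0,T]$ and $\lambda\ge1$, define
\[
\langle x,y\rangle=\int_J\ex^{-\lambda(t-t_0)}x^Ty\,dt,\qquad \|x\|^2=\langle x,x\rangle .
\]
Suppose that $|e_j(t_0)|\le\eta\le1$ for the iterations considered, and put
\[
Z_j=\|z_j\|^2+\eta^2 .
\]
The next two lemmas hold for $\lambda\ge\lambda_0$, where $\lambda_0\ge1$ depends only on the data. Their constants are independent of $J$, $\lambda$ and $\eta$.

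\begin{lemma}\label{lem.err}
We have
\[
\|e_j\|^2+\max_{t\in J}\ex^{-\lambda(t-t_0)}|e_j(t)|^3
+\int_J\ex^{-\lambda(t-t_0)}|e_j|^3dt\le CZ_j .
\]
\end{lemma}

\begin{IEEEproof}
Since $\dot W\le C|z_j|$, we have $\frac d{dt}W^{3/2}\le C|e_j||z_j|$. Multiplying by the weight and integrating bounds the last two terms by $C(\eta^3+\|e_j\|\|z_j\|)$. Integration from $t_0$ is an operator of norm at most $2/\lambda$. Hence \eqref{eq.inv} and the boundedness of $e_j$ give
\[
\|e_j\|^2\le C\big(\|z_j\|^2+\|e_j\|\|z_j\|+\eta^2+\lambda^{-2}\|e_j\|^2\big).
\]
For large $\lambda$ this yields $\|e_j\|^2\le CZ_j$, and the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem.frozen}
Let $0\le i<k$ and $N=k-i$, and let all sums run over $i<j\le k$. Then
\begin{equation}\label{eq.energy}
c\lambda\sum\|z_j\|^2\le C+\sum\langle z_j,\omega_j\rangle+CN\eta^2 .
\end{equation}
If also $i\ge1$ and $|e_i(t_0)|\le\eta$, there are functions $y_j$ on $J$ such that
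\begin{align}
&\|y_j\|^2\le CZ_i\quad\text{for every }j>i,\label{eq.y}\\
&c\lambda\sum\|z_j-y_j\|^2\le\sum\langle z_j-y_j,\omega_j-\omega_i\rangle+CN\eta^2 .\label{eq.cmp}
\end{align}
\end{lemma}

\begin{IEEEproof}
Call $(y,\varphi,\varphi^-,\omega)$ a \emph{step} if
\[
M\dot y=\theta-\varphi+\omega,\qquad \varphi=\sat(\varphi^-+\gamma y)\quad\text{on }J.
\]
Let a bar denote the difference between two steps. The projection inequality gives $(\bar\varphi-\bar\varphi^-)^T\bar\varphi\le\gamma\bar y^T\bar\varphi$. Substitute $\bar\varphi=\bar\omega-M\dot{\bar y}$ on the right and integrate by parts. Since $\lambda M-\dot M\ge c\lambda\,\mathrm{Id}$ for large $\lambda$, we get
\begin{equation}\label{eq.step}
\frac{\|\bar\varphi\|^2-\|\bar\varphi^-\|^2}{2\gamma}+c\lambda\|\bar y\|^2
\le\langle\bar y,\bar\omega\rangle+C|\bar y(t_0)|^2 .
\end{equation}
Apply this to the steps $(z_j,\theta_j,\theta_{j-1},\omega_j)$ and $(0,\theta,\theta,0)$. Summation proves \eqref{eq.energy}.

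Now set $y_i=z_i$, $\varphi_i=\theta_i$ and $\varphi_{i-1}=\theta_{i-1}$. For $j>i$, define the frozen iteration
\[
M\dot y_j=\theta-\varphi_j+\omega_i,\qquad
\varphi_j=\sat(\varphi_{j-1}+\gamma y_j),\qquad y_j(t_0)=z_i(t_0).
\]
These equations are globally Lipschitz in $y_j$, and they also hold for $j=i$. Applying \eqref{eq.step} to the true and the frozen $j$th steps, and summing, proves \eqref{eq.cmp}.

Two consecutive frozen steps have $\bar\omega=0$ and $\bar y(t_0)=0$. Hence \eqref{eq.step} gives
\begin{equation}\label{eq.mono}
\|\varphi_j-\varphi_{j-1}\|\le\|\theta_i-\theta_{i-1}\|\le\gamma\|z_i\|,\qquad j\ge i .
\end{equation}
Because of the saturation, this does not yet bound $y_j$. Choose $r_0>0$ with $\rho(r_0)\le a/8$. From $\rho(r)\le\rho(r_0)+\ell(r_0)r$ we obtain $|\omega_i|\le a/2+C|e_i|$. By \eqref{eq.margin}, the function $X=y_j^TMy_j$ satisfies
\[
\dot X\le C|\varphi_j-\varphi_{j-1}|-a|y_j|+C|y_j||e_i|+C|y_j|^2 .
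\]
Multiplying by $X^{1/2}\asymp|y_j|$ and using Young's inequality,
\[
\frac d{dt}X^{3/2}\le-c|y_j|^2+C|\varphi_j-\varphi_{j-1}|^2+C|e_i|^3+CX^{3/2}.
\]
For large $\lambda$, the weight absorbs the last term. Integration, \eqref{eq.mono} and Lemma~\ref{lem.err} then give \eqref{eq.y}.
\end{IEEEproof}

\section{Convergence With Continuous Action}

We first show that, under Osgood's condition, the residual causes no ultimate error.

\begin{theorem}\label{thm.osgood}
Let Assumptions~\ref{as.1} and \ref{as.2} hold, and let $\int_0^1dr/\rho(r)=\infty$. For every $\eta_*>0$ there are $\nu_*>0$ and $k_*$ such that every run with $\epsilon\in(0,1]$ and $\nu\le\nu_*$ satisfies
\[
\max_{t\in[0,T]}|e_k(t)|\le\eta_*\qquad\text{for all }k\ge k_* .
\]
In particular, $E(\epsilon)=0$ for every $\epsilon\in(0,1]$.
\end{theorem}

\begin{IEEEproof}
Let $0<\eta<1$ and $\nu\le\eta$. Suppose that $|e_j(t_0)|\le\eta$ for all $j\ge k_0\ge1$. Take $\lambda=\Lambda\ell(\eta)$, with a large constant $\Lambda$. Since $\rho(r)\le\ell(\eta)(r+\eta)$ and $\ell(\eta)\ge\ell(1)$, Lemma~\ref{lem.err} gives
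\begin{equation}\label{eq.om1}
\|\omega_j\|^2\le C\ell(\eta)^2Z_j .
\end{equation}

Fix $k\ge k_0+1/\eta$, and put $S_N=\sum_{j=k-N+1}^kZ_j$ for $1\le N\le N_*=\lceil1/\eta\rceil$. For $N<N_*$, apply Lemma~\ref{lem.frozen} with $i=k-N$. By \eqref{eq.cmp}, \eqref{eq.om1} and Young's inequality,
\[
\sum\|z_j-y_j\|^2\le C\Lambda^{-2}(S_N+NZ_{k-N})+CN\eta^2 .
\]
Together with \eqref{eq.y}, this gives $S_N\le C\Lambda^{-2}S_N+CNZ_{k-N}$. Likewise, \eqref{eq.energy} gives $S_{N_*}\le C\Lambda^{-1}S_{N_*}+C(1+N_*\eta^2)$. We can therefore fix $\Lambda$ and $\sigma\in(0,1]$, depending only on the data, so that
\[
\sigma S_N\le NZ_{k-N}\quad(N<N_*),\qquad S_{N_*}\le C .
\]
It follows that
\[
S_{N+1}=S_N+Z_{k-N}\ge(1+\sigma/N)S_N\ge(1+1/N)^\sigma S_N .
\]
Hence $Z_k=S_1\le N_*^{-\sigma}S_{N_*}\le C\eta^\sigma$.

Now let $J=[t_0,t_0+\tau(\eta)]\cap[0,T]$, where
\[
\tau(\eta)=\frac{\sigma\log(1/\eta)}{2\Lambda\ell(\eta)} .
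\]
Then $\ex^{\lambda\tau(\eta)}=\eta^{-\sigma/2}$, and Lemma~\ref{lem.err} gives $\max_J|e_k|\le C\eta^{\sigma/6}$. Thus, with $s=\sigma/7$ and for all sufficiently small $\eta$,
\begin{equation}\label{eq.prop}
\max_J|e_k|\le\eta^s\qquad\text{for all }k\ge k_0+1/\eta .
\end{equation}

Put $\eta_l=\exp(-s^{-l})$, so that $\eta_l^s=\eta_{l-1}$. As $\ell$ is nonincreasing,
\[
\int_{\eta_{l+1}}^{\eta_l}\frac{dr}{\rho(r)}\le\frac{s^{-l-1}-s^{-l}}{\ell(\eta_l)}\le C\tau(\eta_l).
\]
Hence $\sum_l\tau(\eta_l)=\infty$. Choose $l_0$ so that $\eta_{l_0}\le\eta_*$ and \eqref{eq.prop} applies for $\eta\le\eta_{l_0}$. Then choose $l_1$ with $\sum_{l_0<l\le l_1}\tau(\eta_l)\ge T$, and set $\nu_*=\min(\nu_0,\eta_{l_1})$.

Starting from $t_0=0$, apply \eqref{eq.prop} on consecutive intervals, with $\eta=\eta_{l_1},\eta_{l_1-1},\dots,\eta_{l_0+1}$. Each application supplies the initial bound for the next, and the intervals cover $[0,T]$. The claim follows with $k_*=1+\sum_{l_0<l\le l_1}\lceil1/\eta_l\rceil$.
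\end{IEEEproof}

Beyond Osgood's condition, we use the last inequality in \eqref{eq.D}. It says that a large net perturbation $D_k$ is necessarily accompanied by dissipation $q_k$.

\begin{theorem}\label{thm.tune}
Let Assumptions~\ref{as.1} and \ref{as.2} hold, and let $n=m$. Every run satisfies
\begin{equation}\label{eq.main}
\max_{t\in[0,T]}|e_k(t)|^3\le\frac{C}{I(k^{-1}+\epsilon+\nu^2)}
\end{equation}
whenever $k^{-1}+\epsilon+\nu^2<1$. In particular, if $I(0)=\infty$, then $E(\epsilon)\to0$ as $\epsilon\to0$.
\end{theorem}

\begin{IEEEproof}
Take $J=[0,T]$ and $\eta^2=\epsilon+\nu^2$. Define $p_j\ge\eta$ by $p_j^2=Z_j+\langle1,q_j\rangle$.

Since $B^TH$ is invertible, there is $r_1>0$ such that $|z|\ge c|e|$ for $|e|\le r_1$. We claim that, for every $r\in(0,1]$,
\[
|D_j|^2\le C\big(\ell(r)(q_j+\epsilon)+\rho(r)^2+|e_j|^2\big).
\]
If $|e_j|\le r$, then $|D_j|\le2\rho(r)$. If $|e_j|\ge r_1$, then $|D_j|\le2\ell(r_1)|e_j|$. In the remaining case $\rho_j/|z_j|\le C\ell(r)$, and \eqref{eq.D} applies. By this claim, \eqref{eq.D} and Lemma~\ref{lem.err},
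\begin{equation}\label{eq.om2}
\langle z_j,\omega_j\rangle\le CZ_j-\langle1,q_j\rangle,\qquad
\|\omega_j\|\le C\big(\sqrt{\ell(r)}\,p_j+\rho(r)\big).
\end{equation}
These constants do not depend on $\lambda$. We fix $\lambda$, depending only on the data, large enough for the two absorptions below.

Let $N_*=\min(k,\lfloor\eta^{-2}\rfloor)$. From \eqref{eq.energy} and \eqref{eq.om2}, we get $\sum_{j=k-N_*+1}^kp_j^2\le C$. Introduce the backward means
\[
\bar p_N=\frac1N\sum_{j=k-N+1}^kp_j,\qquad1\le N\le N_* .
\]
Hardy's inequality \cite[Theorem 326]{hlp} states that $\sum_N(N^{-1}\sum_{j\le N}x_j)^2\le4\sum_jx_j^2$ for nonnegative $x_j$. Therefore
\begin{equation}\label{eq.hardy}
\sum_{N\le N_*}\bar p_N^2\le C .
\end{equation}

Fix $N\le N_*$ and write $\ell_N=\ell(1/N)$. We show that
\begin{equation}\label{eq.ZN}
Z_k\le C\big(\sqrt{\ell_N}\,N\bar p_N^2+\ell_N\bar p_N\big).
\end{equation}
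Choose $i\in\{k-N+1,\dots,k\}$ with $p_i\le\bar p_N$. If $i=k$, then \eqref{eq.ZN} is immediate. Otherwise, apply Lemma~\ref{lem.frozen} at this $i$, so that $\|y_j\|\le C\bar p_N$. Using \eqref{eq.om2} with $r=1/N$, and summing over $i<j\le k$,
\begin{align*}
\sum\langle z_j-y_j,\omega_j-\omega_i\rangle
&\le C\sum Z_j+\sum\|y_j\|\|\omega_j\|+\|\omega_i\|\sum\big(\|z_j\|+\|y_j\|\big)\\
&\le C\sum Z_j+CN\bar p_N\big(\sqrt{\ell_N}\,\bar p_N+\rho(1/N)\big).
\end{align*}
Also, $\sum Z_j\le2\sum\|z_j-y_j\|^2+CN\bar p_N^2$. Insert \eqref{eq.cmp} here and absorb the term $C\lambda^{-1}\sum Z_j$. As $N\rho(1/N)=\ell_N$, this proves \eqref{eq.ZN}.

Next, $\ell_N\bar p_N\le\sqrt{\ell_N}\,N\bar p_N^2+\ell_N^{3/2}/N$. Since $Z_k\le C$ and $\min(1,x)\le x^{1/3}$, inequality \eqref{eq.ZN} implies
\[
\frac{Z_k}{N\sqrt{\ell_N}}\le C\big(\bar p_N^2+N^{-4/3}\big).
\]
By \eqref{eq.hardy}, the sum of the right-hand side over $N\le N_*$ is at most $C$. On the left,
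\[
\sum_{N\le N_*}\frac1{N\sqrt{\ell_N}}\ge I\Big(\frac1{N_*+1}\Big)\ge I(k^{-1}+\eta^2).
\]
Lemma~\ref{lem.err} now gives \eqref{eq.main}.
\end{IEEEproof}

\begin{remark}{\it
The two proofs use the robust term only through \eqref{eq.D}. They therefore cover the discontinuous action, for which $\epsilon=0$, and iteration-dependent values $\epsilon_k\le\epsilon$. Suppose that $n=m$, $I(0)=\infty$ and $\nu=0$. Applying Theorem~\ref{thm.tune} to the tails of a run shows that any schedule $\epsilon_k\to0$ gives uniform convergence to zero. The schedule need not be summable.
}\end{remark}

\section{Persistent Errors With Continuous Action}

We now show that neither integral condition can be weakened. In both cases we prescribe a periodic sequence of estimation errors $v_k=\theta-\theta_k$, and then find an uncertainty that produces it.

\begin{lemma}\label{lem.real}
Let $v_k\in C^1([0,T];\mathbb R^m)$ be periodic in $k$, and set $z_k=(v_{k-1}-v_k)/\gamma$. Suppose that $z_k(0)=0$, and that $|z_k(s)|\le C_0|z_k(t)|$ for $s\le t$. Suppose also that, for each $t>0$, the values $z_k(t)$ over one period are nonzero and distinct.

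If $|v_k|$ and $|\dot z_k|$ are smaller than a constant depending only on the data, there are functions $e_k\in C^1$ and $D_k\in C^0$, periodic in $k$, such that
\begin{align}
&\dot e_k=f+g(v_k+D_k),\qquad e_k(0)=0,\qquad z(e_k,t)=z_k,\nonumber\\
&|e_k|\asymp|z_k|,\qquad D_k=M\dot z_k-v_k+O(|z_k|).\label{eq.real}
\end{align}
The constants in \eqref{eq.real} depend only on the data and $C_0$. Moreover, $(e_k)$ is a repetitive run if, for each $k$ and each $t>0$, one of the following holds:
\begin{itemize}
\item[(a)] $|D_k|\le\rho_k/2$ and $\rho_k|z_k|\le\epsilon$;
\item[(b)] $|z_k||D_k|^2\le-\rho_kz_k^TD_k$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Near $e=0$, define
\[
U_k(e,t)=\big((\partial_ez)g\big)^{-1}\big(\dot z_k-\partial_tz-(\partial_ez)f\big)=M\dot z_k+O(|e|).
\]
Solve $\dot e_k=f+gU_k$ from $e_k(0)=0$. Then $z(e_k,t)=z_k$. While $e_k$ is small, \eqref{eq.inv} and Gronwall's inequality give $|e_k(t)|\le C\max_{s\le t}|z_k(s)|$. Hence $e_k$ stays small and exists on $[0,T]$. Putting $D_k=U_k-v_k$ gives \eqref{eq.real}.

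Set $\theta=v_0$ and $\theta_k=v_0-v_k$. These functions are small, so Assumption~\ref{as.2} holds for them, and \eqref{eq.learn} holds with the saturation inactive. Equation \eqref{eq.model} holds with $d_k=0$ and $\delta w_k=D_k+\varsigma_k$.

In case (a), $|\varsigma_k|\le\rho_k/2$. In case (b), with $\hat z=z_k/|z_k|$, we have $|D_k+\rho_k\hat z/2|\le\rho_k/2$ and $|\varsigma_k-\rho_k\hat z/2|\le\rho_k/2$. In either case, $|\delta w_k|\le\rho_k$.

For $t>0$, let $\varrho(t)>0$ be half the least distance between any two of the points $0$ and $e_k(t)$, with $k$ ranging over one period. Summing over that period, define
\begin{equation}\label{eq.interp}
\delta w(e,t)=\sum_k\Big(1-\frac{|e-e_k(t)|}{\varrho(t)}\Big)_+\frac{\rho(|e|)}{\rho(|e_k(t)|)}\,\delta w_k(t),
\end{equation}
and set $\delta w(e,0)=0$. At most one term is nonzero at each point. Hence $|\delta w(e,t)|\le\rho(|e|)$ and $\delta w(e_k(t),t)=\delta w_k(t)$. The function is continuous for $t>0$. It tends to zero uniformly as $t\to0$, because its support shrinks to the origin.
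\end{IEEEproof}

Below we use the fact that $r\asymp r'$ implies $\rho(r)\asymp\rho(r')$, which follows from the monotonicity of $\rho$ and $\ell$.

\begin{theorem}\label{thm.two}
Let Assumptions~\ref{as.1} and \ref{as.2} hold, and let $\int_0^1dr/\rho(r)<\infty$. For every $\epsilon\in(0,1]$ there is a nonzero repetitive run of period two. In particular, $E(\epsilon)>0$.
\end{theorem}

\begin{IEEEproof}
For small $c_1>0$, define $x(t)$ by $\int_0^{x(t)}dr/\rho(r)=c_1t$. Then $\dot x=c_1\rho(x)$, and $x(T)\to0$ as $c_1\to0$. For a unit vector $\mathbf n$, take $v_k=-\frac\gamma2(-1)^kx(t)\mathbf n$, so that $z_k=(-1)^kx(t)\mathbf n$. Lemma~\ref{lem.real} applies with $C_0=1$, and gives
\[
|D_k|\le Cc_1\rho(x)+Cx\le C\big(c_1+1/\ell(x(T))\big)\rho_k .
\]
The integral condition forces $\ell(r)\to\infty$ as $r\to0$. Hence (a) holds when $c_1$ is small enough.
\end{IEEEproof}

This orbit shrinks with $\epsilon$. The bursts in the next theorem do not, and they arise as follows. A rapidly oscillating estimation error causes only a tiny tracking error. It therefore stays inside the boundary layer, where the uncertainty can supply energy to it. The energy is then passed to slower and slower oscillations, which cause larger tracking errors. Each transfer must dissipate some energy, by \eqref{eq.D}, but the losses are summable when $I(0)<\infty$.

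\begin{theorem}\label{thm.burst}
Let Assumptions~\ref{as.1} and \ref{as.2} hold, with $m\ge4$ and with $G(t)$ a constant multiple of the identity. Suppose that $I(0)<\infty$. Then there is $c_*>0$, depending only on the data, with the following property. For every $\epsilon\in(0,1]$ there is a repetitive run, periodic in $k$, such that
\[
|e_k(T)|\ge c_*\qquad\text{for infinitely many }k.
\]
In particular, $E(\epsilon)\ge c_*$ for all $\epsilon\in(0,1]$.
\end{theorem}

\begin{IEEEproof}
Write $M=\beta\gamma\,\mathrm{Id}$. We work in a four-dimensional subspace of $\mathbb R^m$, identified with $\mathbb C^2$, and $x^Ty$ remains the real inner product. We choose three large numbers, in this order: $K\ge1$, $\xi_0\ge8$, and a power of two $N$. Only $N$ depends on $\epsilon$. The constants $c$ and $C$ are independent of all three.

{\it Step 1: Scales.} For $\xi\ge1$, put
\[
h(\xi)=\frac1{\xi\sqrt{\ell(\xi^{-1/2})}},\qquad
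\Phi(\xi)=\int_\xi^\infty h=2\int_0^{\xi^{-1/2}}\frac{dr}{\sqrt{r\rho(r)}}<\infty .
\]
The function $\xi h(\xi)$ is nonincreasing and tends to zero. The function $\xi^{5/4}h(\xi)=\rho(\xi^{-1/2})^{-1/2}$ is nondecreasing. Hence $h$ is locally Lipschitz, and
\begin{equation}\label{eq.h}
|h'|\le\frac{5h}{4\xi}\ \text{ a.e.},\qquad h(2\xi)\asymp h(\xi),\qquad \sqrt{h(\xi)}\ge c\,\xi^{-5/8}.
\end{equation}

Take $\xi_0$ so large that $K\xi h(\xi)\le1$ for $\xi\ge\xi_0$. Put $c_0=\min\{1/K,\Phi(\xi_0)/(2T)\}$, and take $N$ with $\Phi(N)\le c_0T$. Define $Y\in C^1[0,T]$ by
\[
\Phi(Y(t))=\Phi(N)+c_0t .
\]
Then $Y(0)=N$, $\dot Y=-c_0/h(Y)$, and
\begin{equation}\label{eq.YT}
\xi_0\le Y(T)\le\xi_1,\qquad\xi_1=\Phi^{-1}(c_0T).
\end{equation}
Note that $\xi_1$ does not depend on $N$.

For real $k\in[-N,N]$, set $\xi=|k|+Y(t)\in[\xi_0,2N]$. From now on, $h$ without an argument means $h(\xi)$. Define
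\[
\psi=1+\frac{|\dot Y|}{\xi},\qquad\mu=Kh+\frac Y{\xi^2},
\]
\[
\Gamma=\int_0^k\mu\,dk'=\operatorname{sign}(k)\Big[K\big(\Phi(Y)-\Phi(\xi)\big)+1-\frac Y\xi\Big].
\]
From $Kc_0\le1$, $K\xi h\le1$ and $\xi h(\xi)\le Yh(Y)$, we obtain
\begin{equation}\label{eq.mu}
1\le\psi\le\frac2{\xi h},\qquad Kh\psi\le\mu\le\frac2\xi .
\end{equation}
The formula for $\Gamma$, the bound $\Phi(Y)\le2c_0T$, and \eqref{eq.h} give
\begin{equation}\label{eq.Gam}
|\Gamma|\le2T+1,\qquad|\partial_t\Gamma|\le\psi,\qquad|\partial_k\partial_t\Gamma|\le C\psi/\xi .
\end{equation}
Here and below, the functions differentiated in $k$ are Lipschitz in $k$, and the bounds on their derivatives hold almost everywhere. Finally, put
\[
\vartheta(k)=\min\{1,\,2-2|k|/N\},\qquad\mathcal A=\ex^{-\vartheta\Gamma}\asymp1 .
\]
We have $|\vartheta'|\le2/N\le4/\xi$.

{\it Step 2: Oscillations.} Fix a smooth real function $\phi$, supported in $[-3/4,3/4]$, with $\sum_{j\in\mathbb Z}\phi(s-j)^2=1$. Let $\kappa_j$ be the largest number of the form $2\pi2^{-l}$, $l\in\mathbb Z$, that does not exceed $\sqrt{h(2^j)}$. Let $\mathbf n_j\in\mathbb C^2$ be $(1,0)$ for even $j$ and $(0,1)$ for odd $j$. Define
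\[
v_k^\circ(t)=\sum_jb_j(k,t)\,\mathbf m_j(k,t),\qquad
b_j=\mathcal A\,\phi(\log_2\xi-j),\qquad
\mathbf m_j=\ex^{\ii(\kappa_jk+t/(\beta\kappa_j))}\mathbf n_j .
\]

For fixed $t$, the quantity $\log_2\xi$ changes by less than $1/2$ on an interval $[k-1,k]$. Hence at most two indices $j$ are active there, and they are consecutive, so their directions are orthogonal. In particular, $|v_k^\circ|=\mathcal A$.

Each active index has $\kappa_j\asymp\sqrt h\ge cN^{-5/8}$. For large $N$ this implies $\kappa_jN\in2\pi\mathbb Z$, and therefore $v^\circ_{-N}=v^\circ_N$. We restrict $k$ to the integers and extend $v_k^\circ$ with period $2N$. It suffices to consider $-N<k\le N$.

By \eqref{eq.mu} and \eqref{eq.Gam},
\[
|\partial_kb_j|\le C/\xi,\qquad|\partial_tb_j|\le C\psi,\qquad|\partial_k\partial_tb_j|\le C\psi/\xi .
\]
Put $\zeta_k^\circ=v_{k-1}^\circ-v_k^\circ$. Then $\zeta_k^\circ=\sum_j\zeta_{k,j}\mathbf m_j(k,t)$, where
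\[
\zeta_{k,j}=(\ex^{-\ii\kappa_j}-1)\,b_j(k,t)+\ex^{-\ii\kappa_j}\big(b_j(k-1,t)-b_j(k,t)\big).
\]
By \eqref{eq.h}, $1/\xi\le C\xi^{-3/8}\sqrt h$. For large $\xi_0$, the active $\kappa_j$ are less than $1$, and we obtain
\begin{equation}\label{eq.z1}
|\zeta_k^\circ|\asymp\sqrt h .
\end{equation}
Also, $|\partial_t\zeta_{k,j}|\le C\psi\sqrt h$. By orthogonality, it follows that $\big|\frac d{dt}|\zeta_k^\circ|^2\big|\le C\psi h$.

Let $R_k^\circ=\beta\dot\zeta_k^\circ-v_k^\circ$. Its coefficient along $\mathbf m_j$ is $\ii\zeta_{k,j}/\kappa_j+\beta\partial_t\zeta_{k,j}-b_j$. Since $\ii(\ex^{-\ii\kappa}-1)/\kappa=1+O(\kappa)$, the leading terms cancel, and
\[
|R_k^\circ|\le C\Big(\sqrt h+\frac1{\xi\sqrt h}+\psi\sqrt h\Big)\le\frac C{\xi\sqrt h}.
\]
By \eqref{eq.h}, \eqref{eq.z1} and the definition of $h$, this gives
\begin{equation}\label{eq.z2}
|R_k^\circ|\le C,\qquad|R_k^\circ|\le C\sqrt{\ell(\xi^{-1/2})}\,|\zeta_k^\circ| .
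\end{equation}

Next, we have the identity
\[
2(\zeta_k^\circ)^TR_k^\circ=\beta\frac d{dt}|\zeta_k^\circ|^2+|\zeta_k^\circ|^2-\big(|v_{k-1}^\circ|^2-|v_k^\circ|^2\big).
\]
If $\xi<N/2$, then $\vartheta=1$ on $[k-1,k]$. In that case \eqref{eq.mu} gives
\[
|v_{k-1}^\circ|^2-|v_k^\circ|^2\ge c\int_{k-1}^k\mu\,dk'\ge cKh\psi .
\]
The other two terms in the identity are at most $Ch\psi$. Thus, for large $K$,
\begin{equation}\label{eq.z3}
(\zeta_k^\circ)^TR_k^\circ\le-cK|\zeta_k^\circ|^2\qquad\text{whenever }\xi<N/2 .
\end{equation}

We also need the values $\zeta_k^\circ(t)$ over one period to be distinct. Add to each $v_k^\circ$ a constant vector $\mathbf c_k\in\mathbb C^2$, periodic in $k$. For $k\ne l$ modulo $2N$, the difference $\zeta_k^\circ-\zeta_l^\circ$ changes by $\mathbf c_{k-1}-\mathbf c_k-\mathbf c_{l-1}+\mathbf c_l$. This is a surjective linear function of the added vectors. A $C^1$ curve in $\mathbb C^2$ has measure zero, so almost every choice gives distinct values for all $t$. We make such a choice, so small that \eqref{eq.z1}--\eqref{eq.z3} persist with their constants changed by at most a factor of two.

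{\it Step 3: The initial condition.} Let $r_N=N^{-1/2}$. By the monotonicity of $\ell$,
\[
\int_0^{r_N}\frac{dr}{\rho(r)}\le\frac{\Phi(N)}{2\sqrt{\ell(r_N)}}=\tfrac12Nh(N)\Phi(N).
\]
Hence the function $\chi_0$ defined by
\[
\int_0^{r_N\chi_0(t)}\frac{dr}{\rho(r)}=\Phi(N)\,t
\]
rises from $0$ to $1$ in a time $t_N\le Nh(N)/2$. For large $N$, we have $t_N<T$. Moreover,
\[
\Phi(Y(t_N))\le\Phi(N)+Nh(N)/2\le\Phi(N/2).
\]
Therefore $\xi\ge N/2$ for all $k$ when $t\le t_N$.

Let $\chi=2\chi_0-\chi_0^2$ on $[0,t_N]$, and $\chi=1$ afterwards. This function is nondecreasing and of class $C^1$. On $(0,t_N]$ it satisfies
\begin{equation}\label{eq.chi}
\chi\le2\chi_0,\qquad \dot\chi/\chi\le\Phi(N)\,\ell(r_N\chi_0),\qquad r_N\dot\chi\le2\Phi(N)\rho(r_N).
\end{equation}

For a small constant $A_0>0$, put $v_k=A_0\chi v_k^\circ$ and $\zeta_k=\gamma z_k=A_0\chi\zeta_k^\circ$. Then
\begin{equation}\label{eq.R}
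M\dot z_k-v_k=A_0\big(\chi R_k^\circ+\beta\dot\chi\,\zeta_k^\circ\big).
\end{equation}
On $[0,t_N]$ we have $|\zeta_k^\circ|\le Cr_N$. Hence \eqref{eq.z2} and \eqref{eq.chi} give $|v_k|+|\dot z_k|\le CA_0$. Also, $|z_k|\asymp A_0\chi\sqrt h$, and $\chi\sqrt h$ is nondecreasing in $t$ and vanishes at $t=0$. We can thus fix $A_0$, depending only on the data, so that Lemma~\ref{lem.real} applies with $C_0\le C$, and so that
\begin{equation}\label{eq.small}
|\zeta_k|\le\tfrac14\chi\,\xi^{-1/2}.
\end{equation}

{\it Step 4: Admissibility.} Let $t>0$ and $L=\ell(|\zeta_k|)$. By \eqref{eq.real} and \eqref{eq.small},
\[
\rho_k\ge cL|\zeta_k|,\qquad L\ge\ell(\xi^{-1/2}).
\]

Suppose first that $\xi<N/2$. Then $t>t_N$ and $\dot\chi=0$. By \eqref{eq.real}, \eqref{eq.z2}, \eqref{eq.z3} and \eqref{eq.R}, for large $K$,
\[
|D_k|^2\le CL|\zeta_k|^2,\qquad-\zeta_k^TD_k\ge cK|\zeta_k|^2 .
\]
Consequently,
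\[
-\rho_k\zeta_k^TD_k\ge cKL|\zeta_k|^3\ge cK|\zeta_k||D_k|^2 .
\]
We fix $K$ so that the last factor $cK$ is at least $1$. Then (b) holds. This choice, and the resulting $\xi_0$ and $\xi_1$, depend only on the data.

Suppose next that $\xi\ge N/2$. Then \eqref{eq.small} gives $|\zeta_k|\le r_N$, and it gives $|\zeta_k|\le r_N\chi_0$ when $t\le t_N$. Hence $L\ge\ell(r_N)$, and $\dot\chi/\chi\le\Phi(N)L$ by \eqref{eq.chi}. Therefore
\[
|D_k|\le C\big(\sqrt L+\Phi(N)L\big)|\zeta_k|\le C\big(\ell(r_N)^{-1/2}+\Phi(N)\big)\rho_k,
\qquad\rho_k|z_k|\le Cr_N .
\]
For $N$ large enough, depending on $\epsilon$, condition (a) holds.

Lemma~\ref{lem.real} now provides a repetitive run of period $2N$. When $k$ is a multiple of $2N$, \eqref{eq.z1} and \eqref{eq.YT} give
\[
|e_k(T)|\ge cA_0\sqrt{h(Y(T))}\ge cA_0\sqrt{h(\xi_1)} .
\]
The last quantity depends only on the data, and we take it as $c_*$.
\end{IEEEproof}

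The four theorems can be combined for model II. Let $n=m\ge4$, and let $b^TPb$ be a multiple of the identity. An example is $A=-\mathrm{Id}$, $b=P=\mathrm{Id}$. For every barrier, learning gain and modulus admitted above, Table~\ref{tab} gives the complete classification. In its last row, the bound $\limsup_kV_k\le\epsilon T$ of \cite{sun23} fails for all small $\epsilon$.

\begin{table}[h]
\caption{Worst ultimate error for $n=m\ge4$ and a constant scalar gain $G$}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Condition on $\rho$ & Examples near $r=0$ & Worst ultimate error\\
\midrule
$\int_0dr/\rho=\infty$ & $r\log^q(1/r)$, $0\le q\le1$ & $E(\epsilon)=0$ for every $\epsilon$\\
$\int_0dr/\rho<\infty$, $I(0)=\infty$ & $r\log^q(1/r)$, $1<q\le2$ & $E(\epsilon)>0$, and $E(\epsilon)\to0$ as $\epsilon\to0$\\
$I(0)<\infty$ & $r\log^q(1/r)$, $q>2$; \ $r^p$, $0<p<1$ & $E(\epsilon)\ge c_*>0$ for every $\epsilon$\\
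\bottomrule
\end{tabular}
\end{table}

\begin{remark}{\it
In Theorem~\ref{thm.burst}, the functions $\theta$ and $\delta w$ and the period depend on $\epsilon$, while the bound $\rho$ is fixed. The periodic run need not be the only solution, but the bursts do not rely on nonuniqueness. Multiply \eqref{eq.interp} by a smooth cutoff that vanishes for $|e|\le r$ and equals one for $|e|\ge2r$. The new uncertainty is Lipschitz in $e$, so the closed loop has unique solutions. The same run is then produced by a disturbance $|d_k|\le\rho(2r)$, which can be made arbitrarily small.
}\end{remark}

\begin{remark}{\it
With the discontinuous action $\rho_kz_k/|z_k|$ and $\nu=0$, the error converges to zero for every $\rho$ \cite[Theorem 1]{sun23}. Under the conditions of Theorem~\ref{thm.burst}, this convergence has no uniform robustness margin. Our runs also solve the discontinuous loop, with the disturbance $d_k=\rho_kz_k/|z_k|-\varsigma_k$. Its size is at most $\min(\rho_k,\epsilon/|z_k|)$. Since $|e_k|\asymp|z_k|$, this tends to zero uniformly with $\epsilon$, while the bursts keep the size $c_*$.
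}\end{remark}

\section{Conclusion}

This paper has determined how the accuracy of fully-saturated barrier learning control depends on the uncertainty bound, for error models satisfying Assumptions~\ref{as.1} and \ref{as.2}. For each such model, Osgood's condition is necessary and sufficient for guaranteed exact convergence under a fixed residual. For the class of fully actuated models, the divergence of $\int_0dr/\sqrt{r\rho(r)}$ is the exact condition under which the worst ultimate error can always be made small by reducing the residual. Its necessity has been proved by periodic bursts in models with at least four inputs and a constant scalar gain. Whether the second threshold is the same for individual models with fewer inputs or a general gain, or for underactuated models, has not been determined here.

\begin{thebibliography}{99}
\small
\bibitem{sadegh90} N. Sadegh, R. Horowitz, W. Kao, and M. Tomizuka, ``A unified approach to the design of adaptive and repetitive controllers for robotic manipulators,'' \emph{ASME J. Dyn. Syst. Meas. Control}, vol. 112, no. 4, pp. 618--629, 1990.
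\bibitem{yao09} B. Yao, ``Desired compensation adaptive robust control,'' \emph{ASME J. Dyn. Syst. Meas. Control}, vol. 131, no. 6, 061001, 2009.
\bibitem{xu02} J.-X. Xu and Y. Tan, ``A composite energy function-based learning control approach for nonlinear systems with time-varying parametric uncertainties,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 11, pp. 1940--1945, 2002.
\bibitem{xu04} J.-X. Xu, Y. Tan, and T.-H. Lee, ``Iterative learning control design based on composite energy function with input saturation,'' \emph{Automatica}, vol. 40, no. 8, pp. 1371--1377, 2004.
\bibitem{sun06} M. Sun and S. S. Ge, ``Adaptive repetitive control for a class of nonlinearly parametrized systems,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 10, pp. 1684--1688, 2006.
\bibitem{sun09} M. Sun, ``A Barbalat-like lemma with its application to learning control,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 9, pp. 2222--2225, 2009.
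\bibitem{tee09} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, no. 4, pp. 918--927, 2009.
\bibitem{xu13} J.-X. Xu and X. Jin, ``State-constrained iterative learning control for a class of MIMO systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 5, pp. 1322--1327, 2013.
\bibitem{xu14} J.-X. Xu, X. Jin, and D. Huang, ``Composite energy function-based iterative learning control for systems with nonparametric uncertainties,'' \emph{Int. J. Adapt. Control Signal Process.}, vol. 28, no. 1, pp. 1--13, 2014.
\bibitem{li16} X. Li, D. Huang, B. Chu, and J.-X. Xu, ``Robust iterative learning control for systems with norm-bounded uncertainties,'' \emph{Int. J. Robust Nonlinear Control}, vol. 26, no. 4, pp. 697--718, 2016.
\bibitem{corless81} M. Corless and G. Leitmann, ``Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 26, no. 5, pp. 1139--1144, 1981.
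\bibitem{sun18} M. Sun, T. Wu, L. Chen, and G. Zhang, ``Neural AILC for error tracking against arbitrary initial shifts,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 29, no. 7, pp. 2705--2716, 2018.
\bibitem{meng20} D. Meng and K. L. Moore, ``Contraction mapping-based robust convergence of iterative learning control with uncertain, locally Lipschitz nonlinearity,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol. 50, no. 2, pp. 442--454, 2020.
\bibitem{gao26} S. Gao, D. Shen, and A. Tayebi, ``Robust adaptive learning control for a class of non-affine nonlinear systems,'' arXiv:2602.00968, 2026.
\bibitem{sun23} M. Sun, ``Fractional barrier Lyapunov functions with application to learning control,'' arXiv:2306.06646, 2023.
\bibitem{anderson85} B. D. O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol. 21, no. 3, pp. 247--258, 1985.
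\bibitem{osgood98} W. F. Osgood, ``Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung,'' \emph{Monatsh. Math. Phys.}, vol. 9, pp. 331--345, 1898.
\bibitem{vazquez84} J. L. V\'azquez, ``A strong maximum principle for some quasilinear elliptic equations,'' \emph{Appl. Math. Optim.}, vol. 12, pp. 191--202, 1984.
\bibitem{rockafellar76} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, no. 5, pp. 877--898, 1976.
\bibitem{shamir13} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2013, pp. 71--79.
\bibitem{plis63} A. Pli\'s, ``On non-uniqueness in Cauchy problem for an elliptic second order differential equation,'' \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, vol. 11, pp. 95--100, 1963.
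\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 1952.
\end{thebibliography}

\end{document}
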